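# Last-Layer Resets Provably Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that already fits its training data often generalizes better after its last layer has been repeatedly re-initialized and the whole network retrained. A theoretical explanation has been missing. We identify what this procedure optimizes, and prove that it learns features from initializations at which ordinary training is a kernel method. For any smooth architecture with a slowly trained body, one reset is in expectation a gradient step on the marginal likelihood of the last layer, plus an explicit antisymmetric term. In networks with one trainable gain per feature, resets to zero converge to a minimum $\ell_1$ norm interpolant, for every realizable dataset and all nonzero initial gains. They recover $s$-sparse vectors from $O(s\log(ed/s))$ samples. In dense two-layer linear networks the antisymmetric term is present. Nevertheless, both zero and random resets learn a rank-$k$ matrix of size $d\times d$ to any fixed accuracy from $\tilde O(dk^3)$ noisy samples, while one training run needs nearly $d^2$.

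## 1 Introduction

A simple way to improve a trained network is to discard its last layer, train again on the same data, and repeat. Versions of this idea are used in supervised learning (Alabdulmohsin et al., 2021; Zhou et al., 2022), transfer learning (Li et al., 2020; Frati et al., 2024) and reinforcement learning (Nikishin et al., 2022).

Its success is puzzling. No data are added, the loss is unchanged, and that loss may be zero before the first reset. Zhou et al. (2022) hypothesized that relearning reinforces the features that are consistently useful. Zaidi et al. (2022) found that re-initialization helps when no other regularizer is present, and adds little when regularization is well tuned. Both observations suggest an implicit regularizer, but neither identifies one. This leaves two questions:

> *What do last-layer resets optimize? Can they provably learn features that ordinary training does not?*

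We study these questions for the square loss, with no weight decay and with every round of training run to interpolation. Our focus is the lazy regime (Chizat et al., 2019), where a single run barely changes the features. Any feature learning is then due to the resets.

**Main contributions.** *To our knowledge, we give the first characterization of the implicit bias of last-layer resets, and the first proof that they reduce sample complexity.*

- For every smooth architecture, we compute the expected effect of one reset. It is a gradient step on the marginal likelihood plus an explicit antisymmetric term (Theorem 1).
- For gated (diagonal) networks, resets to zero converge to an exact minimum $\ell_1$ norm interpolant. No condition is placed on the design or on the scale of the initialization (Theorem 2). Under a standard null space condition, the error decays polynomially in the number of resets (Theorem 3).
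- For dense two-layer linear networks, resets lower the sample complexity of low-rank regression from nearly quadratic to nearly linear in the dimension. This holds with noisy labels and with random resets of the usual size (Theorem 4).

**Related work.** The implicit bias of a *single* run is well understood in both of our models. A large initialization gives approximately the minimum Euclidean norm solution, and sparse or low-rank solutions are obtained from small initializations (Woodworth et al., 2020; Azulay et al., 2021; Li et al., 2018; Stöger and Soltanolkotabi, 2021). Known ways to leave the lazy regime in regression include label noise (HaoChen et al., 2021; Li et al., 2022; Zhang et al., 2026) and weight decay (Lyu et al., 2024). These analyses do not apply to resets, which throw the network far from the set of interpolants in every round. Appendix A discusses further work and credits the techniques we use.

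**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Products and scalar functions of vectors act entrywise. The derivative of $\Phi$ is $\mathrm D\Phi$, with adjoint $\mathrm D\Phi^*[N]=\nabla_\theta\langle\Phi(\theta),N\rangle$. The letter $C$ is an absolute constant that may change between occurrences, and $\tilde O$ hides logarithms.

## 2 Problem Formulation

A network has a *body* $\theta$ and a linear *head* $w\in\mathbb R^m$. The body maps the $n$ training inputs to a feature matrix $\Phi(\theta)\in\mathbb R^{n\times m}$. Given labels $y\in\mathbb R^n$, the loss and the last-layer kernel are
$$
\mathcal L(\theta,w)=\tfrac12\|y-\Phi(\theta)w\|^2,\qquad K(\theta)=\Phi(\theta)\Phi(\theta)^\top .
$$
Our global results concern two standard models.

**Gated networks.** Here $\Phi(u)=X\operatorname{diag}(u)$, where $X\in\mathbb R^{n\times d}$ holds $d$ fixed features and $u\in\mathbb R^d$ holds their trainable gains. The features may be arbitrary nonlinear functions of the input. The predictor has coefficients $\beta=uw\in\mathbb R^d$.

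**Dense networks.** Each input $X_i\in\mathbb R^{d\times d}$ consists of $d$ patches of dimension $d$. The body applies a shared matrix $B\in\mathbb R^{d\times d}$ to the patches, and the head $W\in\mathbb R^{d\times d}$ outputs $\langle B^\top X_i,W\rangle=\langle X_i,BW\rangle$. This is overparameterized matrix sensing. Put
$$
\mathcal A(\Theta)=n^{-1/2}\big(\langle X_i,\Theta\rangle\big)_{i\le n}
$$
and scale the labels by $n^{-1/2}$, so that the loss is $\frac12\|y-\mathcal A(BW)\|^2$.

## 3 Algorithm

Training proceeds in rounds. Round $r\ge1$ keeps the body $\theta_{r-1}$ and draws a fresh, independent head $w^0$ with mean zero and covariance $\sigma^2I$. The case $\sigma=0$ is a *zero reset*. All parameters then follow gradient flow:
$$
\dot w=\Phi(\theta)^\top e,\qquad \dot\theta=\eta\,\mathrm D\Phi(\theta)^*[ew^\top],\qquad e=y-\Phi(\theta)w. \tag{1}
$$
The round ends at the limit $(\theta_r,w_r)$ of this flow. In all our settings the limit exists, is approached exponentially fast, and has zero loss. Ordinary training is the first round alone.

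The parameter $\eta$ is the relative learning rate of the body, and it also encodes the scale of the initialization. Suppose $\Phi$ is linear in $\theta$, as in both models above. The substitution $(\theta,w,t)\mapsto(\theta/\alpha,\alpha w,\alpha^2t)$ turns a run from $\alpha\theta_0$ with $\eta=1$ into a run from $\theta_0$ with $\eta=\alpha^{-4}$, with the same predictors. Thus small $\eta$ is the lazy regime.

### 3.1 Role of Resets

The body receives a gradient only while the head is being refitted. Consider a zero reset, and treat the body as frozen during the round. The head is $w(t)=\Phi^\top z(t)$ and the residual is $\dot z(t)$, where
$$
z(t)=K^{-1}(I-e^{-Kt})y,\qquad z_\infty=K^{-1}y. \tag{2}
$$
The accumulated update of the body is $\eta\,\mathrm D\Phi^*[\int_0^\infty\dot zz^\top dt\;\Phi]$. Integration by parts gives
$$
\int_0^\infty\dot zz^\top dt=\tfrac12z_\infty z_\infty^\top+\Omega,\qquad \Omega=\tfrac12\int_0^\infty(\dot zz^\top-z\dot z^\top)\,dt. \tag{3}
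$$
The symmetric part is a gradient step on $y^\top K^{-1}y$, the squared norm of the smallest interpolating head. It changes the features so that the labels can be fitted more cheaply next time.

**Comparison with no resets.** In a gated network with $\eta=1$, the flow conserves $u^2-w^2$. One run from a zero head therefore ends with $u^2=u_0^2+w^2$, which is close to $u_0^2$ when $u_0$ is large. A reset erases the head but leaves its contribution in the body. After $R$ rounds,
$$
u_R^2=u_0^2+\sum_{r=1}^R w_r^2 .
$$
Features on which successive heads rely are amplified, and the next head relies on them more.

**Technical challenges.** Outside the lazy regime a round is not a small step, so the calculation above does not apply. Inside it, $\Omega$ has the same order as the gradient term and can reverse its effect. Finally, the same sample is reused in every round. In the dense model it is at first memorized by a matrix of high rank, so restricted isometry cannot be applied to the predictor.

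## 4 Main Results

We begin with one round for a general architecture. Define
$$
\mathcal E(\theta)=y^\top K(\theta)^{-1}y+\sigma^2\log\det K(\theta).
$$
For $\sigma>0$, the function $\mathcal E/(2\sigma^2)$ is, up to an additive constant, the negative log marginal likelihood of the model $y=\Phi(\theta)w$ with $w\sim\mathcal N(0,\sigma^2I)$.

**Theorem 1 (Any architecture).** *Let $\Lambda\ge2$. Suppose that on the unit ball around $\theta$, the map $\Phi$ is $C^2$ and $\|\Phi\|,\|\mathrm D\Phi\|,\|\mathrm D^2\Phi\|\le\Lambda$. Suppose also that $\|K(\theta)^{-1}\|,\|y\|,\|w^0\|\le\Lambda$ almost surely, and that $\eta\le\Lambda^{-C}$. Then the round started at $(\theta,w^0)$ converges to an interpolant $(\theta^+,w^+)$ with*
$$
\|\theta^+-\theta\|\le\eta\Lambda^C,\qquad \|w^+-w^0-\Phi^\top K^{-1}(y-\Phi w^0)\|\le\eta\Lambda^C .
$$
*Moreover, $\|\mathbb E\theta^+-\theta-\eta\,b(\theta)\|\le\eta^2\Lambda^C$, where*
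$$
b(\theta)=\mathrm D\Phi^*\Big[\Big(\int_0^\infty\dot zz^\top dt-\frac{\sigma^2}2K^{-1}\Big)\Phi\Big]=-\frac14\nabla\mathcal E(\theta)+\mathrm D\Phi^*[\Omega\Phi]. \tag{4}
$$
*The last term vanishes if $y$ is an eigenvector of $K$. It is always orthogonal to every direction that only rescales individual features.*

The variance of the reset thus acts as the variance of a prior. In a gated network every direction rescales features. The mean dynamics are then exactly gradient descent on the objective of noiseless sparse Bayesian learning (Tipping, 2001).

In general the term with $\Omega$ cannot be dropped. Let $S=\frac12(z_\infty z_\infty^\top-\sigma^2K^{-1})$. If $S$ and $\Omega$ are nonzero, then $S\Phi$ and $\Omega\Phi$ are linearly independent. Choose $N$ with $\langle N,S\Phi\rangle=1$ and $\langle N,\Omega\Phi\rangle=-2$. For the one-parameter body $\Phi+\theta N$, the drift at $\theta=0$ increases $\mathcal E$. Global guarantees must therefore use the architecture.

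For gated networks we determine the implicit bias without any small-step approximation. Let $\beta_r=u_rw_r$.

**Theorem 2 (Implicit bias).** *Consider a gated network with zero resets and $\eta=1$. Suppose $0\ne y\in\operatorname{col}(X)$ and $u_0$ has no zero entry. Let $L=\min\{\|\beta\|_1:X\beta=y\}$. Then $\beta_r$ converges to a solution of this minimization problem. Moreover, for every $R\ge1$,*
$$
\min_{r\le R}\|\beta_r\|_1\le L\left(1+\frac{2\log\big(\|u_0\|^2/\min_ju_{0,j}^2\big)}{\log\big(1+RL^2/\|u_0\|^4\big)}\right).
$$

A single run is guaranteed to reach the minimum $\ell_1$ norm only in the limit of vanishing initialization. Resets reach it from every scale, and from pretrained gains that favor the wrong features.

### 4.1 Sample complexity results

The rate in Theorem 2 holds for every design and is logarithmic. It becomes polynomial under the usual condition for sparse recovery.

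**Assumption 1 (Null space property).** We have $y=X\beta_*$, where $\beta_*$ has support $S$ of size $1\le s<d$. For some $\rho\le\frac12$, every $h\in\ker X$ satisfies $\|h_S\|\le\rho s^{-1/2}\|h_{S^c}\|_1$.

This holds if a multiple of $X$ has restricted isometry constant $\delta_{2s}\le\frac14$. It therefore holds with high probability for Gaussian $X$ with $n\ge Cs\log(ed/s)$ (Foucart and Rauhut, 2013, Chapters 6 and 9).

**Theorem 3 (Sparse recovery).** *Consider a gated network with zero resets, $\eta=1$ and $u_0=\alpha\mathbf 1$. Suppose Assumption 1 holds and $\alpha^2\ge\|\beta_*\|_\infty$. Then for every $R\ge1$,*
$$
\|\beta_{R+1}-\beta_*\|_1\le\frac{2\alpha^2d^2}{s}\cdot\frac{(1+2R)^{6\rho^2/5}}{\sqrt R}.
$$
*In contrast, if $\alpha^2\ge\|\beta_*\|$, then $\|\beta_1\|\le2\|P\beta_*\|$, where $P$ projects onto the row space of $X$.*

The error decays at least as fast as $R^{-1/5}$. For Gaussian $X$ with $n\le d$ we have $\mathbb E\|P\beta_*\|^2=(n/d)\|\beta_*\|^2$. One run thus needs $\Omega(d)$ samples, whereas resets need $O(s\log(ed/s))$.

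We now turn to dense networks. There the body must find the relevant directions as well as rescale them, and $\Omega$ contributes to the drift.

**Assumption 2 (Low-rank regression).** The inputs $X_i$ have independent $\mathcal N(0,1)$ entries. Before scaling, the $i$-th label is $\langle X_i,\Theta_*\rangle$ plus independent centered Gaussian noise of variance at most one. The matrix $\Theta_*$ has rank $k$ and $\|\Theta_*\|_F=1$.

The excess risk of $(B,W)$ is $\|BW-\Theta_*\|_F^2$, which equals one for the zero predictor. Let $\mathcal R_r$ be the excess risk at the end of a round started from $B_r$ and a zero head. In particular, $\mathcal R_0$ is the excess risk of ordinary training.

**Theorem 4 (Low-rank recovery).** *There are absolute constants $C_1,C_2,C_3$ for which the following holds. Let $d\ge3$, $\varepsilon\in(0,1)$, and*
$$
T=C_1k\varepsilon^{-3}\log^4d,\qquad F=C_2k^3\varepsilon^{-6}\log^8d .
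$$
*Suppose Assumption 2 holds with $Fd\le n\le d^2/F$. Let $B_0B_0^\top=(n/d^2)I$ and $\eta\le d^{-C_3}$. Let the reset heads have independent centered entries in $[-1,1]$ with variance $\sigma^2\in[0,1/n]$. Then, with probability at least $1-1/d$,*
$$
\mathcal R_0\ge1-\varepsilon,\qquad\text{while}\qquad \mathcal R_r\le\varepsilon\quad\text{for all } T/\eta\le r\le2T/\eta .
$$
*For these $r$, a round started from $B_r$ and a fresh random head has expected excess risk at most $\varepsilon+n\sigma^2$.*

The normalization of $B_0$ is only a choice of units. By Section 3, the theorem covers equal learning rates and $B_0B_0^\top=\alpha^2I$ for every $\alpha\ge d^{C_3/4}$. The quantity $n\sigma^2$ is the variance of the output of the initial network. Resets may therefore produce outputs as large as the labels, as in standard initialization schemes. Their randomness does not prevent the body from learning, and only the last reset enters the risk bound.

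## 5 Proof sketch

### 5.1 Theorem 4 (dense networks)

**Intuition.** Let $Q=BB^\top$. The initial body contributes nearly the identity matrix to $K$, so it acts as a ridge penalty. The learned part $Q-Q_0$ stays bounded in nuclear norm, so restricted isometry applies to it. Together these facts reduce a round to a population ridge regression, uniformly over the bodies that the algorithm can reach.

In that population problem we compute the drift exactly, including $\Omega$. In the eigenbasis of $Q$, each entry of the drift of $Q$ is a positive multiple of the same entry of $\Sigma=\Theta_*\Theta_*^\top$. This makes
$$
V(B)=\operatorname{tr}\big(\Sigma\log(I+Q^{-1})\big)
$$
a Lyapunov function. The logarithm detects the early multiplicative growth of $Q$, during which the risk hardly moves. Later, $V$ bounds the risk.

**Inductive structure.** We maintain two hypotheses: $Q_r-Q_0$ is not too large in nuclear norm, and $Q_r\succeq Q_0/2$. Both follow from the drift of $B^\top B$, in which $\Omega$ cancels. While they hold, $V$ decreases until it is of order $\varepsilon$. A martingale bound transfers these statements from the drift to the iterates.

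### 5.2 Other results

Theorem 1 follows by comparing (1) with the flow for a frozen body. For Theorem 2 we show that every round decreases the relative entropy between a normalized optimal solution and the normalized squared gains. For Theorem 3, the null space property bounds the growth of the irrelevant gains by a small power of the growth of the relevant ones.

## 6 Conclusion

Each refit of the head moves the body, and resets let these movements accumulate. Their mean is a marginal likelihood gradient plus an antisymmetric correction. In two standard models, this turns a kernel method into a learner of sparse or low-rank structure.

Our global guarantees concern gradient flow and bodies that are linear in their parameters. They use many more resets than is usual in practice, and we have not optimized the exponents in Theorem 4. For nonlinear trainable bodies we have described only a single round, and their long-run behavior remains open.

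## A Additional Related Work

**Dynamics of one run.** Conservation laws for homogeneous networks are standard (Du et al., 2018). The hyperbolic solution in Lemma 1 is also known (Woodworth et al., 2020; Azulay et al., 2021). Matthews et al. (2017) observed that training a linear model from a prior sample gives a posterior sample. Theorem 1 concerns what the body accumulates along the way. The fact that many weak directions act as a ridge is familiar from benign overfitting (Bartlett et al., 2020).

**Reweighting algorithms.** Iteratively reweighted least squares (Daubechies et al., 2010) and recursive feature machines (Radhakrishnan et al., 2025) alternate a fit with an explicitly designed update of the features. Under resets, a related update arises from gradient flow itself. Entropy potentials appear in analyses of damped reweighting (Straszak and Vishnoi, 2016). Combining an optimality condition with the null space property is a technique of Daubechies et al.

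**Meta-learning.** Models are also refitted repeatedly in meta-learning, where Saunshi et al. (2020) and Collins et al. (2022) prove that a representation is learned from a stream of different tasks. Like Collins et al., we control the Gram matrix of an unnormalized linear body by induction over outer iterations. Our setting has one task and one fixed sample.

## B General Lemmas

The first two lemmas describe one round of a gated network with a zero reset and $\eta=1$. Write $c=u^2$ at the start of the round. Let $u^+$, $w^+$, $c^+$ and $\beta=u^+w^+$ be the values at its end.

**Lemma 1.** *If $y\in\operatorname{col}(X)$ and $c>0$, the round converges and $X\beta=y$. There is a vector $g$ in the row space of $X$ such that*
$$
c^+=c\cosh^2g,\qquad \beta=c\sinh g\cosh g,\qquad (w^+)^2=c^+-c .
$$
*In particular, $\beta^2=c^+(c^+-c)$, the entries $g_j$ and $\beta_j$ have the same sign, and $|g_j|\le|\beta_j|/c_j$.*

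*Proof.* Let $g(t)=X^\top\int_0^te$. The flow is $\dot u=w\dot g$, $\dot w=u\dot g$, with solution $u(t)=u\cosh g(t)$, $w(t)=u\sinh g(t)$. The residual lies in $\operatorname{col}(X)$ and satisfies
$$
\dot e=-X\operatorname{diag}\big(u(t)^2+w(t)^2\big)X^\top e .
$$
Since $u(t)^2\ge c>0$, it decays exponentially. Hence $g(t)$ converges, and the identities follow. ∎

For a nonempty $I\subseteq[d]$, let $M_I=\sum_{j\in I}c_j$ and define $\gamma_I\ge0$ by $M_I^+=M_I\cosh^2\gamma_I$. Put
$$
N_I=\|u_I^+\|\,\|w_I^+\|=\sqrt{M_I^+(M_I^+-M_I)}=M_I\sinh\gamma_I\cosh\gamma_I .
$$

**Lemma 2.** *We have $\|\beta_I\|_1\le N_I$ and $\langle\beta_I,g_I\rangle\ge N_I\gamma_I$.*

*Proof.* The first claim is Cauchy–Schwarz. For the second, define $\psi$ on $[0,\infty)$ by $\psi(\sinh^2x)=x\sinh x\cosh x$. Then $\psi'(\sinh^2x)=\frac12+x\coth2x$ increases for $x>0$, so $\psi$ is convex. Since $\sum_Ic_j\sinh^2g_j=M_I\sinh^2\gamma_I$, Jensen's inequality gives
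$$
\langle\beta_I,g_I\rangle=\sum_{j\in I}c_j\psi(\sinh^2g_j)\ge M_I\psi(\sinh^2\gamma_I)=N_I\gamma_I.\qquad∎
$$

The last lemma collects standard facts about the dense model. Write $y=\mathcal A(\Theta_*)+\xi$ and $\kappa=d^2/n$.

**Lemma 3.** *Suppose Assumption 2 holds and $d\le n\le d^2$. Let $\delta=C_0\max\{\sqrt{d/n},\sqrt n/d\}$ for a large absolute constant $C_0\ge1$. With probability at least $1-Ce^{-d/2}$:*

1. *$\|\mathcal A^*\mathcal A(Y)-Y\|\le\delta\|Y\|_*$ for all $Y$;*
2. *$\|\kappa^{-1}\mathcal A\mathcal A^*-I\|\le\delta$;*
3. *$\|\xi\|\le2$ and $\|\mathcal A^*\xi\|\le\delta$.*

*Proof.* For fixed unit vectors $a,b,a',b'$, the multilinear form
$$
\langle\mathcal A(ab^\top),\mathcal A(a'b'^\top)\rangle-\langle ab^\top,a'b'^\top\rangle
$$
is an average of $n$ independent centered variables with bounded subexponential norm. Its supremum over unit vectors is at most twice its maximum absolute value over four $\frac18$-nets, each of size at most $17^d$. Bernstein's inequality and a union bound show that this supremum is at most $C\sqrt{d/n}$. Expanding $Y$ in its singular vectors gives item 1.

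Item 2 is the standard estimate for the singular values of a $d^2\times n$ Gaussian matrix (Vershynin, 2018, Theorem 4.6.1). The bound on $\|\xi\|$ is a chi-squared tail bound. Given $\xi$, the matrix $\mathcal A^*\xi$ has independent $\mathcal N(0,\|\xi\|^2/n)$ entries, so its norm is at most $C\|\xi\|\sqrt{d/n}$ with the stated probability (ibid., Theorem 4.4.5). ∎

## C Any Architecture, One Round

*Proof of Theorem 1.* Quantities without a time index are evaluated at the initial body $\theta$.

**Convergence.** Let $J_tv=\mathrm D\Phi(\theta_t)[v]\,w_t$. Then
$$
\dot e=-\big(K(\theta_t)+\eta J_tJ_t^\top\big)e .
$$
The kernel is $2\Lambda^2$-Lipschitz, so $K(\theta_t)\succeq I/(2\Lambda)$ as long as $\|\theta_t-\theta\|\le1/(4\Lambda^3)$. During this time $\|e_t\|\le2\Lambda^2\exp(-t/(2\Lambda))$. Consequently
$$
\int\|e\|\le4\Lambda^3,\qquad \|w_t\|\le5\Lambda^4,\qquad \int\|\dot\theta\|\le20\eta\Lambda^8 .
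$$
For $\eta\le\Lambda^{-C}$ the body never leaves this ball. The flow therefore converges to an interpolant.

**Freezing the body.** Let $\bar e_t=e^{-Kt}(y-\Phi w^0)$ and $\bar w_t=w^0+\Phi^\top\int_0^t\bar e$. Then
$$
\frac{d}{dt}(e-\bar e)=-K(e-\bar e)-\big(K(\theta_t)-K+\eta J_tJ_t^\top\big)e .
$$
The matrix in the last term has norm at most $\eta\Lambda^C$. Variation of constants gives $\int\|e-\bar e\|\le\eta\Lambda^C$, and hence $\sup_t\|w_t-\bar w_t\|\le\eta\Lambda^C$. This proves the claim about $w^+$. Substituting into (1) gives
$$
\Big\|\theta^+-\theta-\eta\,\mathrm D\Phi^*\Big[\int_0^\infty\bar e\,\bar w^\top dt\Big]\Big\|\le\eta^2\Lambda^C .
$$

**Taking expectations.** With $z$ as in (2),
$$
\bar e=\dot z-e^{-Kt}\Phi w^0,\qquad \bar w=\Phi^\top z+\big(I-\Phi^\top K^{-1}(I-e^{-Kt})\Phi\big)w^0 .
$$
Thus $\mathbb E[\bar e\bar w^\top]=(\dot zz^\top-\sigma^2e^{-2Kt})\Phi$. Integrating gives the first expression in (4). The second follows from (3) and
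$$
\nabla\mathcal E=-2\,\mathrm D\Phi^*\big[(z_\infty z_\infty^\top-\sigma^2K^{-1})\Phi\big].
$$

If $y$ is an eigenvector of $K$, then $z$ and $\dot z$ are parallel, so $\Omega=0$. If $\mathrm D\Phi[v]=\Phi N$ with $N$ diagonal, then $\langle v,\mathrm D\Phi^*[\Omega\Phi]\rangle=\operatorname{tr}(N\Phi^\top\Omega\Phi)=0$ by antisymmetry. ∎

## D Gated Networks

### D.1 Implicit bias

*Proof of Theorem 2.* Let $M_r=\|u_r\|^2$, $p_r=u_r^2/M_r$ and $N_r=\|u_r\|\|w_r\|$. By Lemmas 1 and 2, $N_r\ge\|\beta_r\|_1\ge L$. Also $M_r^2-M_{r-1}^2\ge M_r(M_r-M_{r-1})=N_r^2$, so
$$
M_R^2\ge M_0^2+RL^2. \tag{5}
$$

**Step 1: Relative entropy decreases.** Let $\beta^\circ$ be any minimizer and put $\pi=|\beta^\circ|/L$. Take $g$ and $\gamma=\gamma_{[d]}$ from round $r$. Since $g$ is orthogonal to $\ker X$, Lemma 2 gives
$$
\sum_j\pi_j|g_j|\ge\frac{\langle\beta^\circ,g\rangle}L=\frac{\langle\beta_r,g\rangle}L\ge\frac{N_r}L\gamma .
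$$
The function $\log\cosh$ is even and convex, increases on $[0,\infty)$, and vanishes at zero. As $N_r/L\ge1$, it follows that
$$
\sum_j\pi_j\log\cosh g_j\ge\log\cosh\Big(\frac{N_r}L\gamma\Big)\ge\frac{N_r}L\log\cosh\gamma .
$$
Now $p_{r,j}/p_{r-1,j}=\cosh^2g_j/\cosh^2\gamma$, so
$$
\mathrm{KL}(\pi\|p_{r-1})-\mathrm{KL}(\pi\|p_r)\ge\Big(\frac{N_r}L-1\Big)\log\frac{M_r}{M_{r-1}}\ge0. \tag{6}
$$
Sum (6) over $r\le R$, and use (5) together with $\mathrm{KL}(\pi\|p_0)\le\log(1/\min_jp_{0,j})$. This proves the stated rate.

**Step 2: The normalized gains converge.** The right side of (6) is summable and $M_r\to\infty$. Hence $N_r\to L$ along a subsequence. Along a further subsequence, $\beta_r$ tends to a minimizer $\beta_\infty$. From now on let $\pi=|\beta_\infty|/L$.

Along this subsequence, the unit vectors $|u_r|/\|u_r\|$ and $|w_r|/\|w_r\|$ have inner product $\|\beta_r\|_1/N_r\to1$. Their difference tends to zero, so $p_r-|\beta_r|/N_r\to0$. Thus $\mathrm{KL}(\pi\|p_r)\to0$ along the subsequence. This quantity is monotone by (6), so $p_r\to\pi$ along the whole sequence.

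**Step 3: The predictors converge.** Define
$$
f_{r,j}(x)=\frac{M_r}2\int_0^{|x|}\operatorname{arsinh}\Big(\frac{2t}{M_rp_{r,j}}\Big)dt .
$$
These functions are convex, nonnegative and increasing in $|x|$. By Lemma 1, the gradient of $\sum_jf_{r,j}$ at $\beta_{r+1}$ is $M_rg$, with $g$ from round $r+1$. This vector lies in the row space of $X$, so $\beta_{r+1}$ minimizes $\sum_jf_{r,j}$ among interpolants.

If $\pi_j>0$, then $f_{r,j}(x)\to x^2/(2\pi_j)$. If $\pi_j=0$ and $x\ne0$, then $f_{r,j}(x)\to\infty$. Comparing with $\beta_\infty$ gives
$$
\limsup_r\sum_jf_{r,j}(\beta_{r+1,j})\le L^2/2 .
$$
By monotonicity in $|x|$, the sequence $\beta_r$ is bounded, and every limit point $\beta'$ vanishes outside the support of $\pi$ and satisfies
$$
L^2\le\|\beta'\|_1^2\le\sum_{j:\pi_j>0}\frac{\beta_j'^2}{\pi_j}\le L^2 .
$$
Equality in Cauchy–Schwarz forces $|\beta'|=L\pi=|\beta_\infty|$. If some sign differed, the midpoint of $\beta'$ and $\beta_\infty$ would be an interpolant of norm less than $L$. Hence $\beta'=\beta_\infty$. ∎

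### D.2 Sparse recovery

*Proof of Theorem 3.* Let $I=S^c$ and $h_r=\beta_r-\beta_*\in\ker X$. Call $j\in S$ *underfitted* in round $r$ if $h_{r,j}g_j<0$, and let $S_r$ be the set of such indices. Since $g_j$ has the sign of $\beta_{r,j}$, an underfitted index has $|\beta_{r,j}|<|\beta_{*,j}|\le\alpha^2$. By Lemma 1,
$$
|g_j|\le|\beta_{*,j}|/c_{r-1,j}\le1\qquad(j\in S_r). \tag{7}
$$

**Step 1: One round.** We have $\langle h_r,g\rangle=0$. Lemma 2 and Assumption 1 give
$$
N_I\gamma_I\le\langle\beta_{r,I},g_I\rangle=-\langle h_{r,S},g_S\rangle\le\|h_{r,S}\|\,\|g_{S_r}\|\le\frac\rho{\sqrt s}N_I\|g_{S_r}\| .
$$
If $N_I=0$, then $\gamma_I=0$. In all cases, therefore,
$$
\gamma_I^2\le\frac{\rho^2}s\sum_{j\in S_r}g_j^2. \tag{8}
$$

**Step 2: Irrelevant gains grow slowly.** Fix $j\in S$. Let $x_r$ be the product of the ratios $c_j^+/c_j$ over those rounds up to $r$ in which $j$ is underfitted. Then $x_0=1$ and $x_r\le c_{r,j}/\alpha^2$. In such a round,
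$$
x_r^2-x_{r-1}^2\le\frac{c_{r,j}^2-c_{r-1,j}^2}{\alpha^4}\le\frac{2\beta_{r,j}^2}{\alpha^4}\le2 .
$$
Hence $x_R\le\sqrt{1+2R}$.

Integrating $x-x^3/3\le\tanh x\le x$ on $[0,\infty)$ gives $x^2-x^4/6\le\log\cosh^2x\le x^2$. By (7), the sum of $g_j^2$ over the rounds up to $R$ in which $j$ is underfitted is thus at most $\frac65\log x_R\le\frac35\log(1+2R)$. Summing (8) over the rounds yields
$$
M_{I,R}\le\alpha^2\lambda_R,\qquad\text{where }\lambda_R=d\,(1+2R)^{3\rho^2/5}.
$$
By Assumption 1 and Lemma 2,
$$
\sum_{r\le R}\|h_{r,S}\|^2\le\frac{\rho^2}s\sum_{r\le R}M_{I,r}(M_{I,r}-M_{I,r-1})\le\frac{\rho^2\alpha^4\lambda_R^2}s. \tag{9}
$$

**Step 3: Relevant gains grow quickly.** Lemma 1 gives $c_{R,j}^2\ge\alpha^4+\sum_{r\le R}\beta_{r,j}^2$. Also $R\beta_{*,j}^2\le2\sum_{r\le R}(\beta_{r,j}^2+h_{r,j}^2)$. Together with (9), these imply
$$
\frac1s\sum_{j\in S}\frac{\beta_{*,j}^2}{c_{R,j}^2}\le\frac2R\Big(1+\frac{\rho^2\lambda_R^2}{s^2}\Big)\le\frac{5\lambda_R^2}{2Rs^2}.
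$$
Apply (7) and (8) in round $R+1$. They give both $\gamma_I\le\frac12$ and $\gamma_I\le0.8\,\lambda_R/(s\sqrt R)$. The first bound implies $N_I\le1.2\,M_{I,R}\gamma_I$. Therefore
$$
\|h_{R+1}\|_1\le(1+\rho)\|\beta_{R+1,I}\|_1\le\tfrac32N_I\le\frac{2\alpha^2\lambda_R^2}{s\sqrt R},
$$
which is the first claim.

**Step 4: A single run.** In round one,
$$
\alpha^2\|g\|^2\le\langle\beta_1,g\rangle=\langle P\beta_*,g\rangle .
$$
If $\alpha^2\ge\|\beta_*\|$, then $\|g\|\le\|P\beta_*\|/\alpha^2\le1$. Since $\sinh x\cosh x\le2x$ on $[0,1]$, we get $\|\beta_1\|\le2\alpha^2\|g\|\le2\|P\beta_*\|$. ∎

## E Dense Networks

We fix data satisfying Lemma 3. The assumptions of Theorem 4 imply
$$
d\ge F^2,\qquad 1\le\kappa\le d,\qquad \max\{\kappa^{-1},d/n\}\le\delta^2,\qquad d^{-1/4}\le\delta\le C_0/\sqrt F .
$$
For $C_2$ large we may assume $\delta k\le\frac12$. Item 1 of Lemma 3 gives $\|\mathcal A(Y)\|^2\le\|Y\|_F^2+\delta\|Y\|_*^2$. Apply this to $\Theta_*$ and to rank-one matrices, and write $\tilde X_i=X_i/\sqrt n$. We obtain
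$$
\|y\|\le4,\qquad \|\mathcal A^*v\|\le2\|v\|\ \text{ for all }v,\qquad \sum_i\tilde X_i\tilde X_i^\top\preceq2dI. \tag{10}
$$

We use the following notation.

| Notation | Definition |
|---|---|
| $Q$, $\Delta$, $H$ | $BB^\top$, $\;Q-\kappa^{-1}I$, $\;I+Q$ |
| $\Sigma$ | $\Theta_*\Theta_*^\top$, which has rank $k$ and trace one |
| $Z(t)$ | $\mathcal A^*z(t)$, with $z$ from (2) |
| $\ell$ | $1+\log(1+2\kappa)$, which is at most $3\log d$ |
| $V(B)$ | $\int_0^1\operatorname{tr}\big(\Sigma(Q+sI)^{-1}\big)\,ds$ |

The rows of $\Phi(B)$ are the matrices $B^\top\tilde X_i$, and $Kv=\mathcal A(Q\mathcal A^*v)$. The smallest interpolating head is $B^\top Z_\infty$, with predictor $QZ_\infty$. For any $N\in\mathbb R^{n\times n}$ we have $\mathrm D\Phi^*[N\Phi]=\sum_{i,j}N_{ij}\tilde X_i\tilde X_j^\top B$. The drift (4) is therefore
$$
b(B)=(G-\Gamma)B,\qquad G=\int_0^\infty\dot ZZ^\top dt,\qquad \Gamma=\frac{\sigma^2}2\sum_{i,j}(K^{-1})_{ij}\tilde X_i\tilde X_j^\top .
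$$

Call $B$ *good* if $\|\Delta\|_*\le1/(4\delta)$ and $Q\succeq I/(2\kappa)$. For good $B$, item 2 of Lemma 3 gives $K\succeq I/4$. Using (10), we get
$$
G+G^\top=Z_\infty Z_\infty^\top,\qquad 0\preceq\Gamma\preceq4\delta^2I,\qquad \operatorname{tr}(\Gamma Q)=\frac{n\sigma^2}2\le\frac12. \tag{11}
$$

*Proof of Theorem 4.* The proof uses Lemmas 4 to 7, which are proved afterwards. Put $\varepsilon'=\varepsilon/12$ and $a=\varepsilon'^3/(4k\ell^3)$. Choose $C_1$ so that $aT\ge2\ell$. Then choose $C_2$ so that, for the constants in Lemmas 6 and 7,
$$
2T\le\frac1{300\delta},\qquad C\ell\delta\sqrt k\le a,\qquad C\delta k\le\frac\varepsilon8 .
$$
Finally choose $C_3$ large. Let $R=\lfloor2T/\eta\rfloor$. We work on the event of Lemma 4. Together with the event of Lemma 3, it has probability at least $1-1/d$.

We first show by induction that the following hold for all $r\le R$:

- $A_1(r)$: $\|Q_r-\kappa^{-1}I\|_*\le1/(4\delta)$.
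- $A_2(r)$: $Q_r\succeq I/(2\kappa)$.

Both hold at $r=0$. Assume they hold at all earlier times, so that $r\le\tau$ in Lemma 4. We use below that $B^\top B$ and $Q$ have the same eigenvalues.

**$A_1(r)$.** By (11), the derivative of $B^\top B$ along $b$ at a good point is
$$
B^\top Z_\infty Z_\infty^\top B-2B^\top\Gamma B .
$$
The first matrix is positive semidefinite with trace $y^\top K^{-1}y\le64$. The second has nuclear norm at most one. Lemma 4 gives
$$
\|B_r^\top B_r-\kappa^{-1}I\|_*\le65\eta r+d^{-1}\le1/(4\delta).
$$

**$A_2(r)$.** The derivative of $(B^\top B)^{-1}$ along $b$ at a good point is
$$
-B^{-1}(Z_\infty Z_\infty^\top-2\Gamma)B^{-\top}\preceq16\delta^2\kappa I .
$$
Lemma 4 gives $(B_r^\top B_r)^{-1}\preceq(\kappa+16\delta^2\kappa\eta r+d^{-1})I\preceq2\kappa I$. This completes the induction.

**Decrease of $V$.** By Lemma 6, the derivative of $V$ along $b$ is at most $a$ at every good point, and at most $-a$ if also $V>\varepsilon'$. Fix $r$ with $T/\eta\le r\le R$. If $V(B_i)>\varepsilon'$ for all $i<r$, then Lemma 4 gives $V(B_r)\le\ell-aT+d^{-3}<0$, which is impossible. Let $q<r$ be the last index with $V(B_q)\le\varepsilon'$. Applying Lemma 4 from $q$ to $r$ gives
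$$
V(B_r)\le\varepsilon'+\eta a+d^{-3}\le2\varepsilon' .
$$

**Risk.** Lemma 7 now gives $\|Q_rZ_\infty-\Theta_*\|_F^2\le\frac58\varepsilon$. By Theorem 1, a round from $(B_r,0)$ ends with a predictor within $\eta d^C$ of $Q_rZ_\infty$. Hence $\mathcal R_r\le\varepsilon$. At $r=0$, Lemma 7 gives $\|Q_0Z_\infty\|_F\le C\delta$, so $\mathcal R_0\ge1-\varepsilon$.

With a random head, Theorem 1 shows that the final head has the additional term $(I-\Phi^\top K^{-1}\Phi)w^0$, up to an error of $\eta d^C$. This term has mean zero and covariance at most $\sigma^2I$. It increases the expected risk by at most
$$
\sigma^2d\operatorname{tr}Q_r\le\sigma^2d\Big(\frac d\kappa+\frac1{4\delta}\Big)\le n\sigma^2+\frac\delta4 .
$$
This proves the last claim. ∎

It remains to prove the four lemmas. Let $\tau$ be the smaller of $R$ and the first index at which $B_r$ is not good.

**Lemma 4 (Iterates follow the drift).** *With probability at least $1-1/(2d)$, the following holds when $\varphi$ is $V$, any entry of $B^\top B$, or any entry of $(B^\top B)^{-1}$. For all $0\le q\le r\le\tau$,*
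$$
\Big|\varphi(B_r)-\varphi(B_q)-\eta\sum_{i=q}^{r-1}\mathrm D\varphi(B_i)[b(B_i)]\Big|\le d^{-3}.
$$

*Proof.* A good $B$ has singular values in $[(2d)^{-1/2},d^{1/2}]$ and satisfies $K\succeq I/4$. The map $\Phi$ is linear, with norm at most $d^C$ by item 2 of Lemma 3, and $\|w^0\|\le d$. Theorem 1 therefore applies with $\Lambda=d^C$.

For $i<\tau$, the step $B_{i+1}-B_i$ has norm at most $\eta d^C$. Along this step all singular values lie in $[d^{-2},d]$, so the first two derivatives of $\varphi$ are bounded by $d^C$. Taylor's theorem and Theorem 1 give
$$
\varphi(B_{i+1})-\varphi(B_i)=\eta\,\mathrm D\varphi(B_i)[b(B_i)]+\mu_i+\nu_i ,
$$
where $\mu_i$ is a martingale difference with $|\mu_i|\le\eta d^C$, and $|\nu_i|\le\eta^2d^C$.

Since $R\le d/\eta$, we have $\sum_i|\nu_i|\le\eta d^C$. By Doob's inequality, the stopped partial sums of $\mu_i$ exceed $\eta^{1/4}$ in absolute value with probability at most $\eta^{1/2}d^C$. A union bound over the $2d^2+1$ functions proves the claim for $C_3$ large. ∎

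**Lemma 5 (A round is a ridge regression).** *Let $B$ be good. Define*
$$
\bar Z(t)=H^{-1}(I-e^{-Ht})\Theta_*,\qquad \bar G=\int_0^\infty\dot{\bar Z}\bar Z^\top dt,\qquad U=Z-\bar Z,\qquad E=\dot Z-\Theta_*+HZ .
$$
*Then $\sup_t\|U\|$, $\sup_t\|E\|$ and $\|G-\bar G\|$ are all at most $C\delta\sqrt k$.*

*Proof.* Since $K\succeq I/4$, we have $\|\dot z\|\le4e^{-t/4}$. By (10), $\|z\|\le16$ and $\|Z\|\le\int\|\dot Z\|\le32$. Apply $\mathcal A^*$ to the equation
$$
\dot z=y-Kz=\mathcal A(\Theta_*-\Delta Z)+\xi-\kappa^{-1}\mathcal A\mathcal A^*z .
$$
This yields
$$
E=(\mathcal A^*\mathcal A-I)(\Theta_*-\Delta Z)+\mathcal A^*\xi-\mathcal A^*(\kappa^{-1}\mathcal A\mathcal A^*-I)z+\kappa^{-1}Z .
$$
The last three terms have norm at most $C\delta$. For the first, note that $\|\Theta_*\|_*\le\sqrt k$ and $\|\Delta H^{-1}\|\le1$. Hence
$$
\|\Theta_*-\Delta Z\|_*\le\|\Theta_*\|_*+\|\Delta\bar Z\|_*+\|\Delta\|_*\|U\|\le2\sqrt k+\frac{\|U\|}{4\delta}. \tag{12}
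$$
Item 1 of Lemma 3 now gives $\|E\|\le C\delta\sqrt k+\|U\|/4$.

We also have $\dot U=-HU+E$, $U(0)=0$ and $H\succeq I$, so $\sup\|U\|\le\sup\|E\|$. Both suprema are finite, and the first two bounds follow.

Finally, integration by parts gives
$$
G-\bar G=\int_0^\infty\dot ZU^\top dt+U_\infty\bar Z_\infty^\top-\int_0^\infty U\dot{\bar Z}^\top dt .
$$
Since $\|\bar Z_\infty\|\le\int\|\dot{\bar Z}\|\le1$, its norm is at most $34\sup\|U\|$. ∎

**Lemma 6 (Lyapunov inequality).** *Let $B$ be good and put $J=\operatorname{tr}(\Sigma H^{-1})$. Then $J\le V\le\ell J\le\ell$, and*
$$
\mathrm DV(B)[b(B)]\le-\frac{V^3}{2k\ell^3}+C\ell\delta\sqrt k .
$$

*Proof.* For $q\ge1/(2\kappa)$ we have $1\le(1+q)\log(1+1/q)\le\ell$. This gives the first claim.

Moving $B$ in a direction $NB$ moves $Q$ in the direction $NQ+QN^\top$. Thus
$$
\mathrm DV[NB]=-\int_0^1\operatorname{tr}\big(\Sigma(Q+sI)^{-1}(NQ+QN^\top)(Q+sI)^{-1}\big)\,ds. \tag{13}
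$$
We have $\operatorname{tr}\Sigma=1$, $\|Q(Q+sI)^{-1}\|\le1$ and $\int_0^1\|(Q+sI)^{-1}\|\,ds\le\ell$. Hence $|\mathrm DV[NB]|\le2\ell\|N\|$. By Lemma 5 and (11), replacing $G-\Gamma$ with $\bar G$ changes the derivative by at most $C\ell\delta\sqrt k$.

Work in an orthonormal eigenbasis of $Q$, with eigenvalues $q_i$, and put $h_i=1+q_i$. Then
$$
\bar G_{ij}=\Sigma_{ij}\int_0^\infty e^{-h_it}\,\frac{1-e^{-h_jt}}{h_j}\,dt=\frac{\Sigma_{ij}}{h_i(h_i+h_j)} .
$$
Substituting into (13),
$$
-\mathrm DV[\bar GB]=\sum_{i,j}\Sigma_{ij}^2\cdot\frac{q_j/h_i+q_i/h_j}{h_i+h_j}\cdot\int_0^1\frac{ds}{(q_i+s)(q_j+s)} .
$$
The summand is symmetric in $i$ and $j$, so suppose $q_i\le q_j$. The middle factor is at least $q_j/(2h_ih_j)$. For $s\le1$ we have $(q_j+s)/(q_i+s)\ge h_j/h_i$, so the integral is at least
$$
\frac{h_j}{h_i}\int_0^1\frac{ds}{(q_j+s)^2}=\frac1{q_jh_i}.
$$
The product of these two factors is at least $1/(2h_i^2h_j)\ge\frac12(h_ih_j)^{-3/2}$. Therefore
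$$
-\mathrm DV[\bar GB]\ge\frac12\|H^{-3/4}\Sigma H^{-3/4}\|_F^2\ge\frac{\big(\operatorname{tr}\Sigma H^{-3/2}\big)^2}{2k}\ge\frac{J^3}{2k}.
$$
The second inequality uses $\operatorname{rank}\Sigma=k$. The third is Jensen's inequality with the weights $\Sigma_{ii}$. Since $J\ge V/\ell$, the proof is complete. ∎

**Lemma 7 (Risk).** *If $B$ is good, then $\kappa^{-1}\|Z_\infty\|_F\le C\delta$ and*
$$
\|QZ_\infty-\Theta_*\|_F^2\le3V(B)+C\delta k .
$$

*Proof.* By item 2 of Lemma 3, $\|Z_\infty\|_F^2\le2\kappa\|z_\infty\|^2\le512\kappa$. Since $\kappa^{-1/2}\le\delta$, the first claim follows.

Let $Y=\Theta_*-\Delta Z_\infty$. Letting $t\to\infty$ in the definition of $E$ gives $Y=(1+\kappa^{-1})Z_\infty-E_\infty$. Lemma 5 then gives $\|Y-\bar Z_\infty\|\le C\delta\sqrt k$. By (12) and Lemma 5, $\|Y-\bar Z_\infty\|_*\le C\sqrt k$. The squared Frobenius norm is at most the product of these two norms, so
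$$
\|Y-\bar Z_\infty\|_F^2\le C\delta k .
$$
Also $\|\bar Z_\infty\|_F^2=\operatorname{tr}(\Sigma H^{-2})\le J\le V$. The second claim now follows from the decomposition
$$
\Theta_*-QZ_\infty=\bar Z_\infty+(Y-\bar Z_\infty)-\kappa^{-1}Z_\infty.\qquad∎
$$
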